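\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}

\title[Locally optimal submatrices]{A short proof of the central limit theorem
for locally optimal submatrices of a Gaussian random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A submatrix is locally optimal if its average cannot be increased by changing
only its rows or only its columns. Let $L_n(k)$ count the locally optimal
$k\times k$ submatrices of an $n\times n$ matrix of independent standard
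Gaussians. Bhamidi, Dey and Nobel proved that $L_n(k)$ is asymptotically normal
for each fixed $k$, with a rate in Wasserstein distance. We give a short proof
of their theorem that uses none of their intermediate results. For fixed
$k\ge2$ we show that $L_n(k)$ is, up to a negligible error, a sum of independent
functions of single entries. This also improves the rate: up to powers of
$\log n$, we obtain $n^{-1/6}$ for $k=2$ and $n^{-1/(k+1)}$ for $k\ge3$. For
$k=1$ an exact computation recovers the rate $n^{-1/2}$.
\end{abstract}
\maketitle

\section{Introduction}

A submatrix with an unusually large average is one of the simplest patterns that
one can look for in a table of data. Exhaustive search is expensive, and a
practical substitute is to choose the best rows for the current columns, then
the best columns for those rows, and to repeat until nothing changes
\cite{SWPN}. The possible end points of this search are the locally optimal
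submatrices. Their number in a matrix of pure noise measures how rugged the
landscape of the search is.

Bhamidi, Dey and Nobel \cite{BDN} studied this number, denoted $L_n(k)$, for
$k\times k$ submatrices of an $n\times n$ standard Gaussian matrix with $k$
fixed. Their principal result is a central limit theorem. The difficulty is that
the local optimality of any submatrix is correlated with that of every other,
and their proof controls these correlations for pairs and triples of
submatrices, one overlap pattern at a time.

In this paper we ask instead how $L_n(k)$ responds to a single entry. For
$k\ge2$ the sum of these $n^2$ independent responses accounts for almost all of
the variance. There are two reasons. First, one large entry of a suitable height
destroys, on average, many more local optima than it creates, so the sum has a
large variance. Second, for a given set of columns, two rows can interact only
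if both are among the best $k+1$ rows, so what remains has a small variance.
Both facts follow from tail bounds for a single Gaussian variable. The central
limit theorem for independent summands then finishes the proof.

\subsection{Outline of the Paper}
Section~\ref{sec:results} states the theorem and the estimates behind it, and
discusses earlier work. Section~\ref{sec:prelim} records the standard tools that
we need. The estimates are proved in Section~\ref{sec:var}, and the theorem in
Section~\ref{sec:clt}.

\section{Statement and Discussion of Principal Results}\label{sec:results}

\subsection{Basic Definitions and Notation}
Let $\vW=(w_{ij})_{i,j\in[n]}$ have independent $\N(0,1)$ entries, where
$[n]=\{1,\dots,n\}$. The integer $k$ is fixed, and $I,J,J'$ always denote
$k$-element subsets of $[n]$. We identify a submatrix with its index set
$I\times J$, and write $s_i(J)=\sum_{j\in J}w_{ij}$.

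\begin{defn}
The submatrix $I\times J$ is \emph{row dominant} if $s_i(J)\ge s_{i'}(J)$ for
all $i\in I$ and $i'\notin I$. It is \emph{column dominant} if
$\sum_{i\in I}w_{ij}\ge\sum_{i\in I}w_{ij'}$ for all $j\in J$ and $j'\notin J$.
It is \emph{locally optimal} if it is both. The number of locally optimal
$k\times k$ submatrices is denoted by $L=L_n(k)$.
\end{defn}

The count $L$ is unchanged when rows are permuted, when columns are permuted,
and when $\vW$ is transposed. Let $\vW[x]$ be the matrix $\vW$ with $w_{11}$
replaced by the real number $x$, and let $L[x]$ be its number of locally optimal
$k\times k$ submatrices. In $\vW$, and in $\vW[x]$ for each fixed $x$, ties in
the comparisons above have probability zero, and we ignore them. Thus each $J$
is the column set of exactly one row dominant submatrix, and each $I$ is the row
set of exactly one column dominant submatrix.

We write $A_n\lesssim B_n$, or $B_n\gtrsim A_n$, if $A_n\le(\log n)^CB_n$ for
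all $n\ge n_0$, where $C$ and $n_0$ depend only on $k$. Constants in $O(\cdot)$
also depend only on $k$. The Wasserstein distance is
$\dW(X,Y)=\sup|\E h(X)-\E h(Y)|$, the supremum being over $1$-Lipschitz
functions $h$. The letter $Z$ denotes a $\N(0,1)$ variable.

\subsection{The Number of Local Optima}

\begin{thm}[Central Limit Theorem]\label{thm:clt}
For each fixed $k\ge1$, the variable
\[
\tilde L_n(k)=\frac{L_n(k)-\E L_n(k)}{\sqrt{\var L_n(k)}}
\]
converges in distribution to $Z$ as $n\to\infty$. More precisely,
$\dW(\tilde L_n(1),Z)\le4n^{-1/2}$ for all $n\ge2$, and
\[
\dW(\tilde L_n(k),Z)\lesssim
\begin{cases}
n^{-1/6}&\text{for }k=2,\\
n^{-1/(k+1)}&\text{for }k\ge3.
\end{cases}
\]
\end{thm}

\noindent\textbf{Remark.} The rates in \cite[Theorem~2.10]{BDN} are
$O(n^{-1/2})$ for $k=1$ and $n^{-\gamma_k+O(\log\log n/\log n)}$ for $k\ge2$,
where
\[
\gamma_k=\frac{2(k-1)}{(k+1)(k^2+2k-1)}.
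\]
Since $\gamma_2=2/21<1/6$ and $\gamma_k<1/(k+1)$, Theorem~\ref{thm:clt} contains
that result in full.

\medskip
For $k\ge2$ the theorem comes from a linear approximation. Define
\[
g(x)=\E L[x]-\E L,\qquad S=\sum_{i,j=1}^n g(w_{ij}),\qquad R=L-\E L-S .
\]
The summands of $S$ are independent, identically distributed and centered.

\begin{prop}[Linear approximation]\label{prop:lin}
For each fixed $k\ge2$ the following hold.
\begin{enumerate}[\upshape(a)]
\item $|g(x)|\le2n^{k-1}$ for all real $x$.
\item $\var S\gtrsim n^{2k-2+2/(k+1)}$.
\item $\E R^2\lesssim n^{7/3}$ if $k=2$, and $\E R^2\lesssim n^{2k-2}$ if
$k\ge3$.
\end{enumerate}
\end{prop}

\subsection{Discussion}

\subsubsection{The earlier proof}
For $k\ge2$, the only earlier proof of the central limit theorem that we know is
that of \cite{BDN}. It has three stages: the limiting law of a submatrix
conditioned to be locally optimal, a six-case analysis of the variance, and a
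variant of Stein's method with a further case analysis. We use none of these
results. One idea does have a counterpart there. The height of the large entry
in Section~\ref{sec:lower} appears in the discussion after
\cite[Lemma~6.1]{BDN}, as the most likely value at the crossing of a large row
and a large column.

The longer route gives more information in other directions. In particular,
\cite{BDN} gives exact asymptotics for the mean and variance of $L_n(k)$, which
we neither need nor reprove. The power of $n$ in
Proposition~\ref{prop:lin}(b) equals $2k^2/(k+1)$, in agreement with their
variance formula.

\subsubsection{Finding large submatrices}
Later work has dealt mainly with algorithms and global optima. Gamarnik and Li
\cite{GL} showed that, for fixed $k$, the alternating search stops after a
stochastically bounded number of steps, and they found the asymptotic average of
its output. See \cite{BGG} for online algorithms and \cite{HK} for tensors.

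\subsubsection{Projections and normal approximation}
The general method is classical. The sum $S$ is the H\'ajek projection
\cite{Hajek} of $L-\E L$, that is, the linear part of its Hoeffding
decomposition \cite{Hoeffding}. Bounding a variance by deleting observations
goes back to Efron and Stein \cite{ES}, and van Zwet \cite{vZ} used second
differences to control the nonlinear part of a symmetric statistic. What is
specific to this paper is Proposition~\ref{prop:lin}. In its proof we project
onto entries but take differences in whole rows, and this choice removes the
need to classify overlaps of submatrices.

\subsubsection{The case $k=1$}
In \cite{BDN} this case is deduced from a theorem of Baldi, Rinott and Stein
\cite{BRS}. The variable $L_n(1)$ also counts the pure Nash equilibria of a
random coordination game, and Roberts \cite{Roberts} found its exact law. We
claim no novelty here. For completeness we include a direct proof by the method
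of real zeros, as used by Harper \cite{Harper}.

\subsubsection{Open questions}
We do not know whether the rates in Theorem~\ref{thm:clt} are optimal for
$k\ge2$. Nor does the proof, as written, allow $k$ to grow with $n$.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Gaussian tail bounds}
The largest few of $n$ independent $\N(0,k)$ variables lie close to the two
levels
\[
t=\sqrt{2k\log n}\qquad\text{and}\qquad r=t-\frac{3k\log\log n}{t}.
\]
Recall that $\pr(Y\ge z)\le e^{-z^2/(2v)}$ for $Y\sim\N(0,v)$ and $z\ge0$. In
particular, a $\N(0,k)$ variable exceeds $t$ with probability at most $1/n$.

\begin{lem}\label{lem:tail}
Let $\alpha,v>0$ depend only on $k$. If $Y\sim\N(0,v)$ and
$z=\alpha t+O(t^{-1}\log\log n)$, then
\[
\pr(Y\ge z)\lesssim n^{-k\alpha^2/v}\lesssim\pr(z<Y<z+1/t).
\]
\end{lem}

\begin{proof}
For $y\in[z,z+1/t]$ we have $y^2/(2v)=(k\alpha^2/v)\log n+O(\log\log n)$. The
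first inequality follows from the tail bound above, and the second by
integrating the density.
\end{proof}

\begin{lem}\label{lem:level}
Let $n$ be large and $n-k\le m\le n$. With probability at least $1-\eps_n$,
where $\eps_n=e^{-(\log n)^2}$, at least $k+1$ of $m$ independent $\N(0,k)$
variables exceed $r$.
\end{lem}

\begin{proof}
We have $e^{-r^2/(2k)}\sim(\log n)^3/n$. Integrating the density over
$[r,r+1/t]$ shows that each variable exceeds $r$ with probability
$q\ge c(\log n)^{5/2}/n$, where $c>0$ depends only on $k$. The probability that
some $m-k$ of the variables are all at most $r$ is therefore bounded by
$n^ke^{-q(n-2k)}\le\eps_n$.
\end{proof}

Note that $\eps_n$ tends to zero faster than every power of $n$.

\subsection{Sums of independent variables}
The following Berry--Esseen bound is the only result that we quote.

\begin{lem}[{\cite[Theorem~1.1]{Goldstein}}]\label{lem:be}
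Let $X_1,\dots,X_m$ be independent centered variables with finite third moments,
and suppose that $\tau^2=\sum_i\E X_i^2>0$. Then
\[
\dW\Bigl(\tau^{-1}\sum_iX_i,\,Z\Bigr)\le\tau^{-3}\sum_i\E|X_i|^3 .
\]
In particular, the distance is at most $M/\tau$ if $|X_i|\le M$ for all $i$.
\end{lem}

\subsection{The Hoeffding decomposition}\label{sec:hoeffding}
For a cell $e\in[n]^2$, let $\E_e$ denote integration over the entry $w_e$
alone. These operators are commuting orthogonal projections on $L^2$. For a
square integrable function $F$ of $\vW$ and a set of cells $H\subseteq[n]^2$,
put
\[
F_H=\prod_{e\in H}(1-\E_e)\prod_{e\notin H}\E_e\,F .
\]
Expanding $\prod_e(\E_e+(1-\E_e))$ gives $F=\sum_HF_H$, and the terms are
orthogonal because $\E_e(1-\E_e)=0$. Also $F_H=0$ if there is some $e\in H$ such
that $F$ does not depend on $w_e$.

For $F=L$ we have $L_\emptyset=\E L$ and, by permutation symmetry,
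$L_{\{e\}}=g(w_e)$. Hence
\begin{equation}\label{eq:orth}
\E(SR)=0\qquad\text{and}\qquad\E R^2=\sum_{|H|\ge2}\E L_H^2 .
\end{equation}

\section{Variance Bounds}\label{sec:var}
Throughout this section $k\ge2$.

\subsection{Changing one entry: Proof of Proposition~\ref{prop:lin}(a)}
If $1\notin I$ and $1\notin J$, the local optimality of $I\times J$ does not
depend on $w_{11}$. The remaining local optima number at most
$2\binom{n-1}{k-1}$, since there is at most one for each $I\ni1$ and at most one
for each $J\ni1$. Thus $|L[x]-L|\le2n^{k-1}$ almost surely, and we take
expectations. \qed

\subsection{One large entry: Proof of Proposition~\ref{prop:lin}(b)}
\label{sec:lower}
Put $u=2t/(k+1)$, and let
\[
y\le0\qquad\text{and}\qquad u<x<u+1/t .
\]
All estimates below are uniform in such $x$ and $y$. Let $N^-$ count the local
optima of $\vW[y]$ that are not locally optimal in $\vW[x]$. Let $N^+$ count the
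local optima of $\vW[x]$ that contain the cell $(1,1)$. A local optimum of
$\vW[x]$ that does not contain this cell is also locally optimal in $\vW[y]$,
because lowering $w_{11}$ can only weaken a competing row or column. Therefore
\begin{equation}\label{eq:balance}
g(y)-g(x)\ge\E N^--\E N^+ .
\end{equation}

\smallskip\noindent\textbf{Step 1: Optima destroyed.}
Fix $I\not\ni1$ and $J\ni1$, and consider the following events.
\begin{enumerate}[\upshape(i)]
\item Every entry of $I\times J$ lies in $(t/k,\ t/k+1/t)$.
\item $s_i(J)<t$ for all $i\notin I\cup\{1\}$, and $\sum_{i\in I}w_{ij}<t$ for
all $j\notin J$.
\item The sum $\sum_{j\in J\setminus\{1\}}w_{1j}$ lies in
$(t-u+k/t,\ t-u+(k+1)/t)$.
\end{enumerate}
Suppose that all three occur. By (i), every row sum and column sum of
$I\times J$ lies in $(t,t+k/t)$. By (iii), for large $n$, the sum of row $1$
over $J$ is less than $t$ in $\vW[y]$ and greater than $t+k/t$ in $\vW[x]$.
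Together with (ii), this shows that $I\times J$ is counted by $N^-$.

The three events involve disjoint sets of entries, so they are independent. By
Lemma~\ref{lem:tail} with $\alpha=1/k$ and $v=1$, event (i) has probability
$\gtrsim(n^{-1/k})^{k^2}=n^{-k}$. Event (ii) has probability at least
$(1-1/n)^{2n}\ge1/16$. By Lemma~\ref{lem:tail} with $\alpha=(k-1)/(k+1)$ and
$v=k-1$, event (iii) has probability $\gtrsim n^{-k(k-1)/(k+1)^2}$. Summing over
the $\binom{n-1}{k}\binom{n-1}{k-1}$ choices of $I$ and $J$ gives
\begin{equation}\label{eq:destroyed}
\E N^-\gtrsim n^{k-1-k(k-1)/(k+1)^2}=n^{k-2+(3k+1)/(k+1)^2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Optima created.}
By symmetry, $\E N^+\le n^{2k-2}p$, where $p$ is the probability that
$[k]\times[k]$ is locally optimal in $\vW[x]$. Apply Lemma~\ref{lem:level} to
the $n-k$ competing row sums, and again to the $n-k$ competing column sums.
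Outside an event of probability at most $2\eps_n$, local optimality then forces
every row sum and column sum of $[k]\times[k]$ to exceed $r$. Write
\[
A=\sum_{i=2}^k(w_{1i}+w_{i1})\qquad\text{and}\qquad B=\sum_{i,j=2}^kw_{ij}.
\]
Adding the inequalities for row $1$ and column $1$ gives $A\ge2(r-x)$. Adding
the others gives $A+2B\ge2(k-1)r$. Since $k\ge2$, it follows that
\[
Y:=(k-1)A+kB=\tfrac{k-2}{2}A+\tfrac k2(A+2B)\ge(k-2)(r-u-1/t)+k(k-1)r .
\]
The right side is $\alpha t+O(t^{-1}\log\log n)$, and $Y\sim\N(0,v)$, where
\[
\alpha=\frac{(k-1)(k^2+2k-2)}{k+1}\qquad\text{and}\qquad v=(k-1)^2(k^2+2k-2).
\]
Here $k\alpha^2/v=k-3k/(k+1)^2$. Lemma~\ref{lem:tail} gives
$p\lesssim n^{-k+3k/(k+1)^2}$, and so
\begin{equation}\label{eq:created}
\E N^+\lesssim n^{k-2+3k/(k+1)^2}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The variance.}
The exponent in \eqref{eq:destroyed} is strictly larger than the exponent in
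\eqref{eq:created}. Hence \eqref{eq:balance} yields
$g(y)-g(x)\gtrsim n^{k-2+(3k+1)/(k+1)^2}$. Let $Z'$ be an independent copy of
$Z$. By Lemma~\ref{lem:tail}, the event $\{Z\le0,\ u<Z'<u+1/t\}$ has probability
$\gtrsim n^{-4k/(k+1)^2}$. Restricting to this event, we obtain
\[
\var S=\frac{n^2}{2}\,\E\bigl(g(Z)-g(Z')\bigr)^2
\gtrsim n^{2-4k/(k+1)^2}\,n^{2k-4+(6k+2)/(k+1)^2}=n^{2k-2+2/(k+1)},
\]
as claimed. \qed

\subsection{Deleting two rows: Proof of Proposition~\ref{prop:lin}(c)}
For $D\subseteq\{1,2\}$, let $I^D(J)$ consist of the $k$ indices
$i\in[n]\setminus D$ with the largest values of $s_i(J)$. Let $\xi^D(J)$ be the
indicator that $I^D(J)\times J$ is column dominant, and put
$L^D=\sum_J\xi^D(J)$. Then $L^\emptyset=L$. Column dominance of $I\times J$
involves only the rows in $I$, so $L^D$ does not depend on the rows in $D$.
Define
\[
\Delta=L-L^{\{1\}}-L^{\{2\}}+L^{\{1,2\}} .
\]

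If a set of cells $H$ meets both row $1$ and row $2$, then $\Delta_H=L_H$ by
Section~\ref{sec:hoeffding}. The sum of $\E L_H^2$ over such sets is thus at
most $\E\Delta^2$. By symmetry, the same bound holds for any two rows and for
any two columns. Every set of at least two cells meets two different rows or two
different columns, so \eqref{eq:orth} gives
\begin{equation}\label{eq:second}
\E R^2\le2\binom n2\E\Delta^2\le n^2\,\E\Delta^2 .
\end{equation}

Let $T(J)$ consist of the $k+1$ indices $i\in[n]$ with the largest values of
$s_i(J)$. If $1\notin T(J)$, then at least $k$ rows outside $\{1,2\}$ beat row
$1$. In that case $I^\emptyset(J)=I^{\{1\}}(J)$ and
$I^{\{2\}}(J)=I^{\{1,2\}}(J)$, so $J$ contributes nothing to $\Delta$. The same
conclusion holds if $2\notin T(J)$. Consequently
\begin{equation}\label{eq:delta}
|\Delta|\le2\,\#\{J:\ 1,2\in T(J)\}.
\end{equation}

Suppose that $|J\cap J'|=\ell$. The variables $s_i(J)+s_i(J')$, $i=1,2$, are
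independent with law $\N(0,2k+2\ell)$. By Lemma~\ref{lem:level}, outside an
event of probability at most $\eps_n$ we have $s_i(J)>r$ for all $i\in T(J)$,
and likewise for $J'$. Lemma~\ref{lem:tail} with $\alpha=2$ now gives
\[
\pr\bigl(1,2\in T(J)\cap T(J')\bigr)
\le2\eps_n+\pr\bigl(s_1(J)+s_1(J')\ge2r\bigr)^2\lesssim n^{-4k/(k+\ell)} .
\]
There are at most $n^{2k-\ell}$ such pairs $(J,J')$. Squaring \eqref{eq:delta}
and using \eqref{eq:second}, we find that
\[
\E R^2\lesssim\sum_{\ell=0}^kn^{2+2k-\ell-4k/(k+\ell)}
=n^{2k-2}\sum_{\ell=0}^kn^{-\ell(k+\ell-4)/(k+\ell)} .
\]
Every term of the last sum is at most $1$, except when $k=2$ and $\ell=1$, where
it equals $n^{1/3}$. \qed

\section{Proof of the Central Limit Theorem}\label{sec:clt}
Convergence in $\dW$ implies convergence in distribution, so it suffices to
prove the stated rates.

\medskip\noindent\textbf{Case 1.} $k\ge2$:
Put $\sigma^2=\var L$ and $\tau^2=\var S$. By \eqref{eq:orth},
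$\sigma^2=\tau^2+\E R^2$, and the correlation of $L$ with $S$ is $\tau/\sigma$.
Hence
\[
\E\bigl(\tilde L_n(k)-S/\tau\bigr)^2=2\Bigl(1-\frac\tau\sigma\Bigr)
\le2\Bigl(1-\frac{\tau^2}{\sigma^2}\Bigr)\le\frac{2\,\E R^2}{\tau^2}.
\]
Lemma~\ref{lem:be} and Proposition~\ref{prop:lin}(a) give
$\dW(S/\tau,Z)\le2n^{k-1}/\tau$. By the triangle inequality,
\[
\dW(\tilde L_n(k),Z)\le\frac{2n^{k-1}+\sqrt{2\,\E R^2}}{\tau}.
\]
By Proposition~\ref{prop:lin}(b), $\tau\gtrsim n^{k-1+1/(k+1)}$. By part (c),
the numerator is $\lesssim n^{k-1}$ for $k\ge3$ and $\lesssim n^{7/6}$ for
$k=2$. This gives the rates $n^{-1/(k+1)}$ and $n^{7/6-4/3}=n^{-1/6}$,
respectively.

\medskip\noindent\textbf{Case 2.} $k=1$:
Now $L$ counts the entries that are largest in both their row and their column.
Let $K_j$ be the union of the first $j$ rows and the first $j$ columns, so that
$|K_j|=j(2n-j)$. The entries $w_{11},\dots,w_{mm}$ are all locally optimal and
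increasing if and only if $w_{jj}$ is the largest entry of $K_j$ for each
$j\le m$. Given these conditions for $j+1,\dots,m$, the entries of $K_j$ are
still exchangeable. The event therefore has probability
$\prod_{j=1}^m|K_j|^{-1}$. There are $\binom nm^2m!^2$ ordered $m$-tuples of
cells in distinct rows and columns, so
\begin{equation}\label{eq:moments}
\E\binom Lm=\binom nm\frac{n!\,(2n-1-m)!}{(n-m)!\,(2n-1)!},\qquad0\le m\le n .
\end{equation}
Taking $m=1,2$ gives, for $n\ge2$,
\[
\var L=\frac{n^2(n-1)}{2(2n-1)^2}\ge\frac n{16}.
\]
Let $P(z)=\E z^L$. Comparing coefficients by means of \eqref{eq:moments}, we see
that
\[
z^nP(1+1/z)=\frac{n!}{(2n-1)!}\,\frac{d^{n-1}}{dz^{n-1}}
\bigl[z^{n-1}(1+z)^n\bigr].
\]
By Rolle's theorem the right side has only real zeros, and hence so does $P$.
The coefficients of $P$ are nonnegative and sum to one, so
$P(z)=\prod_i(z+a_i)/(1+a_i)$ with all $a_i\ge0$. Thus $L$ has the law of a sum
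of independent Bernoulli variables. Lemma~\ref{lem:be}, applied to the centered
summands with $M=1$, gives
$\dW(\tilde L_n(1),Z)\le(\var L)^{-1/2}\le4n^{-1/2}$. \qed

\end{document}
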